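# Pricing the Gap between $p$ and $q$ in Tensor $\ell_p$-Schatten-$q$ Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor $\ell_p$-Schatten-$q$ quasi-norm uses two exponents to promote two structures: few active frequencies, and low rank at each of them. A $d\times d\times m$ tensor with $s$ active slices of rank $r$ has about $srd$ parameters. We ask whether minimizing the quasi-norm recovers all such tensors from that many measurements, assuming only $\log m\le d$. For Gaussian measurements it does so exactly when $p=q$. The required number is of order $sd^2$ for every $p<q$ and $md^2$ for every $p>q$, and we determine how it approaches these values as the dynamic range of the tensor grows. These rates follow from a general theorem: for any monotone spectral regularizer, convex or not, a single deterministic quantity gives both the Gaussian recovery threshold and the denoising risk, up to absolute constants. We then optimize over all linear measurements. For $p<q$, compressing each slice before mixing the slices restores the rate $srd$. For $p>q$, the best possible rate is $mrd$.

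## 1. Introduction

The tensor Singular Value Decomposition (t-SVD) transforms a tensor along its third mode and treats the resulting frequency slices as matrices. The Tubal Nuclear Norm (TNN) and the tensor Schatten quasi-norm (Kong et al., 2018) penalize a singular value without regard to its slice. Wang et al. (2026) observed that real tensors concentrate their energy in a few slices, each of low effective rank. They called this *dual spectral sparsity* and proposed the $\ell_p(S_q)$ quasi-norm, in which $p$ acts across slices and $q$ acts within them.

Their minimax theory treats the quasi-norm as a description of a parameter space, and does not address how accurate its minimizers are. Their experiments favor a very small gap, $q-p\approx0.01$, and they leave open what frequency-level weighting contributes.

**Exchange between Frequencies.** When $p\ne q$, the marginal price of a singular value in slice $X_k$ carries the factor $\|X_k\|_{S_q}^{p-q}$. A minimizer can therefore delete true singular values where they are expensive and fit the data with many spurious ones where they are cheap. We show that this exchange determines the sample complexity.

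**Main Research Questions.** We ask whether $\ell_p(S_q)$ minimization can use both sparsities at once.

**RQ1 (Geometry):** *How many spurious singular values can be bought with the true ones?*

**RQ2 (Theory):** *How many Gaussian measurements does the regularizer need, and how much noise does it retain?*

**RQ3 (Design):** *Can other measurements do better?*

**Contributions.** Table 1 gives the answers for the full dual sparse class.

- **Exchange Numbers (RQ1):** We introduce the exchange number and compute its worst case for all $p,q\in(0,1]$ and every dynamic range (Section 3).
- **Matching Bounds (RQ2):** This number governs recovery and denoising for every monotone spectral regularizer. A separable homogeneous regularizer that is always rate optimal must be equivalent to a Schatten penalty (Section 4).
- **Optimal Measurements (RQ3):** We find the optimal order over all linear maps. For $p\neq q$, Gaussian maps can be worse by a polynomial factor (Section 5).

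*Table 1.* Order of the number of measurements needed to recover all $(s,r)$-dual sparse tensors.

| Exponents | Gaussian map | Best linear map |
|---|---|---|
| $p<q$ | $sd^2$ | $srd$ |
| $p=q$ | $srd$ | $srd$ |
| $p>q$ | $md^2$ | $mrd$ |

The middle row follows from standard arguments and serves as the benchmark. Section 6 exhibits the same effect in completion and proximal denoising. Related work and all proofs are in the appendix.

## 2. Notations and Preliminaries

**Notations.** Fix an orthogonal transform $M$ along mode 3. For $X\in\mathbb R^{d\times d\times m}$, let $X_k$ be the $k$-th *transformed* slice. The *spectrum* $\boldsymbol\sigma(X)$ is the $d\times m$ array whose $k$-th column lists the singular values of $X_k$ in decreasing order. The TNN is $\|X\|_*=\|\boldsymbol\sigma(X)\|_1$. For $p,q\in(0,1]$ and an array $z$, put

$$\|z\|_{p,q}^p=\sum_k\Big(\sum_j|z_{jk}|^q\Big)^{p/q},\qquad a=\frac1p-\frac12,\qquad b=\frac1q-\frac12,\qquad\theta=\frac pq.$$

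The $\ell_p(S_q)$ regularizer is $F_{p,q}(X)=\|\boldsymbol\sigma(X)\|_{p,q}^p$. A tensor is *$(s,r)$-dual sparse* if at most $s$ slices are nonzero (*active*) and each has rank at most $r$.

Throughout, $d\ge2$ and $\log m\le d$. Statements about dual sparse classes assume $2\le s\le m/2$ and $2\le r\le d/2$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on a positive lower bound for $\min(p,q)$. In particular, they are uniform as $p-q\to0$.

**Definition 2.1** (Spectral regularizer and recovery)**.** A *spectral regularizer* is a real function $F(X)=f(\boldsymbol\sigma(X))$, with $f$ lower semicontinuous and entrywise nondecreasing on spectra. It *recovers* $L$ from a linear map $\Phi$ into $\mathbb R^N$ if $L$ is the unique solution of

$$\min_X F(X)\quad\text{subject to}\quad\Phi X=\Phi L.$$

We call $\Phi$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

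## 3. Modeling Exchange between Frequencies

We first address **RQ1**. For $L\ne0$, write $\ell=\boldsymbol\sigma(L)$, $r_k=\operatorname{rank}L_k$ and $R=R(L)=\sum_kr_k$. The *spurious part* $x^\circ$ of a spectrum $x$ consists of its entries $x_{jk}$ with $j>r_k$.

**Definition 3.1** (Exchange number)**.** The exchange number of $F$ at $L$ is

$$\mathcal E_F(L)=R+\sup\left\{\frac{\|x^\circ\|_1^2}{\|x-\ell\|_2^2}:\ x\ne\ell\text{ is a spectrum},\ f(x)\le f(\ell)\right\}.$$

If some true singular values can be replaced by $K$ equal spurious ones of the same total energy without raising the penalty, the ratio is $K/2$.

**Dynamic Range.** The relevant notion depends on the order of the exponents. With $k,l$ ranging over active slices, define

$$\kappa(L)=\max_{k,l}\frac{\|L_k\|_{S_q}}{\|L_l\|_{S_q}}\quad(p\le q),\qquad\quad\kappa(L)=\max_k\frac{\sigma_1(L_k)}{\sigma_{r_k}(L_k)}\quad(p>q).$$

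For $\kappa\in[1,\infty]$, let $\mathbf T_\kappa(s,r)$ contain the nonzero $(s,r)$-dual sparse tensors with $\kappa(L)\le\kappa$. Let $\mathcal E^*$ be the supremum of $\mathcal E_{F_{p,q}}$ over this class.

For $\Lambda\ge1$, let $\psi(\Lambda)$ be the maximum of $uv$ over real $u\in[1,m]$ and $v\in[1,d]$ with $u^av^b\le\Lambda$. Increasing the cheaper variable first gives

$$\psi(\Lambda)=\begin{cases}\min\{\Lambda^{1/b},\ d^{1-b/a}\Lambda^{1/a},\ md\},&p\le q,\\ \min\{\Lambda^{1/a},\ m^{1-a/b}\Lambda^{1/b},\ md\},&p\ge q.\end{cases}\tag{1}$$

**Theorem 3.2** (Exchange Numbers of $\ell_p(S_q)$)**.** *The following hold, with $\kappa=\infty$ understood as a limit.*

**I.** *If $p\le q$, then*
$$\mathcal E^*\asymp\psi(s^ar^b)+\min\big\{sr\,\kappa^{2(q-p)/(2-q)},\ sd\big\}.$$

**II.** *If $p>q$, then*
$$\mathcal E^*\asymp\psi\big(s^ar^b\kappa^{1-q/p}\big).$$

**I (Strong slices are cheap).** For $p<q$, spurious singular values accumulate in the strongest slices. As $\kappa\to\infty$ we get $\mathcal E^*\asymp sd$, so low rank no longer helps.

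**II (Empty slices are cheap).** For $p>q$, a small singular value is expensive when it shares a slice with a large one. Deleting it pays for spurious values in inactive slices, and $\mathcal E^*\asymp md$ in the limit.

Uneven slice energies and rapid decay within slices motivate the regularizer. They are also the features that raise its exchange number.

## 4. Recovery and Estimation under Gaussian Models

We next turn to **RQ2**.

**Challenges.** For a convex regularizer, the Gaussian width of the descent cone gives both sides of the recovery threshold (Amelunxen et al., 2014). For a nonconvex cone, the width gives only a sufficient condition. We obtain a converse by finding a convex subset of the sublevel set that is nearly as wide as the whole cone.

### 4.1. Gaussian Location Model

The mean of $n$ observations with noise variance $\sigma^2$ is $Y=L+\varepsilon G$, where $G$ is standard Gaussian and $\varepsilon^2=\sigma^2/n$. We give the regularizer its true radius and take any measurable

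$$\hat L\in\arg\min\{\|Y-X\|_{\rm F}:F(X)\le F(L)\}.\tag{2}$$

### 4.2. Thresholds and Risk

**Theorem 4.1** (Exchange Principle)**.** *All constants in this theorem are absolute. Let $F$ be a spectral regularizer, let $L\ne0$, and put $\mathcal E=\mathcal E_F(L)$. Let $\Phi$ be Gaussian.*

**I.** *If $N\le cd\mathcal E$, then $F$ fails to recover $L$ with probability at least $1-2e^{-cd\mathcal E}$.*

**II.** *If $N\ge CdE$ with $E\geq1$, then with probability at least $1-e^{-cN}$, recovery holds simultaneously for all pairs $(F,L)$ with $\mathcal E_F(L)\le E$.*

**III.** *The estimator (2) satisfies $\ \sup_{\varepsilon>0}\varepsilon^{-2}\,\mathbb E\|\hat L-L\|_{\rm F}^2\asymp d\mathcal E$.*

Theorem 3.2 and the scale invariance of $\mathbf T_\kappa(s,r)$ now give the following.

**Corollary 4.2.** *The number of Gaussian measurements that $F_{p,q}$ needs on $\mathbf T_\kappa(s,r)$, for success probability $1/2$, is of order $d\mathcal E^*$. This holds both for recovery of each fixed tensor and for uniform recovery. The worst-case risk of (2) is of order $(\sigma^2/n)\,d\mathcal E^*$.*

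For $\kappa=\infty$, this risk is $\sigma^2/n$ times $sd^2$, $srd$ or $md^2$, according as $p<q$, $p=q$ or $p>q$. The minimax risk is of order $(\sigma^2/n)\,srd$ (Wang et al., 2026, Theorem 4.2-I).

*Remark* 4.3 (Tolerable gaps). Theorem 3.2 and (1) imply

$$\min\{\kappa^{c|p-q|},\,d/r\}\ \lesssim\ \frac{\mathcal E^*}{sr}\ \lesssim\ (\kappa sr)^{C|p-q|}.$$

A gap of order $1/\log(\kappa sr)$ therefore costs only a constant factor, which is consistent with the small gaps preferred in practice. Conversely, $\mathcal E_F(L)\ge R$ always, while $\mathcal E_{F_{q,q}}(L)\le2R$ by Lemma B.3. On no tensor can a spectral regularizer improve on the Gaussian threshold of TNN by more than a constant factor.

Replacing the inner quasi-norm by another penalty does not avoid the loss.

**Theorem 4.4** (Rigidity)**.** *Let $F(X)=\sum_k\phi(\boldsymbol\sigma(X_k))$ be a spectral regularizer, with $\phi$ positively homogeneous of degree $p$ and $\phi(1,0,\dots,0)=1$. Suppose $\mathcal E_F(L)\le AR(L)$ for all $L\ne0$, and $m>6Ad$. Then for every nonincreasing $z\in\mathbb R_+^d$,*

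$$(7A)^{-2}\sum_jz_j^p\ \le\ \phi(z)\ \le\ 13A\sum_jz_j^p.$$

## 5. Measurement Design for Dual Spectral Sparsity

To answer **RQ3**, let $N_{\rm opt}$ be the least $N$ for which some linear map lets $F_{p,q}$ recover all of $\mathbf T_\kappa(s,r)$.

**Two-Stage Measurements.** When $p<q$, a strong slice has $d^2$ cheap directions with which to imitate other slices. We hide most of these directions from the measurements. Set $n_0=C_0rd$ for a large absolute integer $C_0$, and define

$$\Phi X=\Gamma\,(\Psi X_1,\dots,\Psi X_m).\tag{3}$$

Here $\sqrt{n_0}\,\Psi:\mathbb R^{d\times d}\to\mathbb R^{n_0}$ and $\Gamma:\mathbb R^{mn_0}\to\mathbb R^N$ are independent Gaussian maps. The first stage commutes with $M$, so the law of $\Phi$ does not depend on the transform.

**Theorem 5.1** (Optimal Measurements)**.**

**I.** *If $p\le q$, then $N_{\rm opt}\asymp srd$ for every $\kappa$. Moreover, if $N\ge Csrd$, then with probability at least $1-3e^{-cd}$ the map (3) works simultaneously for all $0<p\le q\le1$ and all $(s,r)$-dual sparse tensors. These constants are absolute.*

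**II.** *If $p>q$, then $N_{\rm opt}\asymp d\min\{\mathcal E^*,\,mr\}$.*

For $p<q$, the first stage removes the entire loss. For $p>q$, no design improves in order on the better of a Gaussian map and separate measurement of every slice.

## 6. Completion and Proximal Denoising

The exchange also occurs in the two settings behind the algorithm of Wang et al. (2026).

**Proposition 6.1** (Completion)**.** *Let $M$ be the discrete cosine transform, and let $\Phi$ reveal a fixed set of entries.*

**I.** *Let $p<q$, and suppose each tube has at most $s-1$ observed entries. Let the active slices of $A$ be exactly the first $s-1$, and let $B\ne0$ be supported on later slices. Then $tA+B$ is not recovered for large $t$.*

**II.** *Let $p>q$, and suppose each tube has an unobserved entry. If $L_1$ has the SVD $t\,u_1v_1^\top+u_2v_2^\top$ and the other slices are fixed, then $L$ is not recovered for large $t$.*

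The singular vectors are arbitrary, so incoherence does not prevent either failure.

**Proposition 6.2** (Proximal denoising)**.** *Fix $\lambda>0$, and let $\hat X$ minimize $\frac12\|Y-X\|_{\rm F}^2+\lambda F_{p,q}(X)$. Its worst-case risk over $(s,r)$-dual sparse tensors is at least $\varepsilon^2sd^2$ if $p<q$, and is infinite if $p>q$.*

## 7. Conclusion

The exchange number reduces the Gaussian analysis of a spectral regularizer to a deterministic problem about its singular values. For $\ell_p(S_q)$, unequal exponents cost a power of the dynamic range. Two-stage measurements remove this cost when $p<q$, and no measurements remove it when $p>q$.

**Limitations and Open Questions.**

(**i**) Our bounds match up to constants. They allow the modest gains reported for $q$ slightly above $p$, and they do not locate the best gap.

(**ii**) We study global minimizers. A local solver started from a good estimate may stay near the truth even when a distant tensor has a smaller penalty.

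(**iii**) When $\log m\gg d$, locating the active frequencies can dominate the cost. *Does $p<q$ give an unbounded gain in that regime?*

---

# Appendix

Appendix A discusses prior work, and Appendix B collects the tools. Appendices C–F prove the results of Sections 3–6, in that order.

## A. Comparison with Prior Work

**Convex Recovery.** Width bounds for recovery rest on Gordon (1988) and were developed by Chandrasekaran et al. (2012). Amelunxen et al. (2014) proved the converse for convex regularizers. The link with denoising appears in Donoho et al. (2013) and Oymak & Hassibi (2016). Theorem 4.1 extends both equivalences, up to constants, to nonconvex spectral regularizers. Its upper bound follows the spherical-section approach (Kashin & Temlyakov, 2007; Dvijotham & Fazel, 2010). To our knowledge, the matching lower bound at every tensor is new.

**Schatten and Mixed Penalties.** Sufficient conditions for recovery are known for TNN (Lu et al., 2018) and for matrix Schatten quasi-norms (Yue & So, 2016). These concern equal exponents. For vectors, the group bridge (Huang et al., 2009) and the $\ell_{p,q}$ theory of Hu et al. (2017) use a convex inner norm. Oymak et al. (2015) showed that combining convex norms cannot exploit several structures at once, whereas suitable nonconvex penalties can. The obstruction here is different, since TNN succeeds where the nonconvex mixed penalty fails.

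**Borrowed Techniques.** The map (3) is related to the Kronecker designs of Roth et al. (2018) for hierarchical sparsity. Appendix E.1 uses the exchangeability argument for leverage scores of Cohen et al. (2015) and a classical extreme-point count. The proof of Theorem 4.4 is inspired by the democracy condition for greedy bases (Konyagin & Temlyakov, 1999).

## B. Additional Preliminaries and Lemmas

We use the following standard facts.

- *Mirsky:* $\|\boldsymbol\sigma(X)-\boldsymbol\sigma(L)\|_2\le\|X-L\|_{\rm F}$.
- *Weyl:* $\sigma_{j+\rho}(A+B)\le\sigma_j(A)$ if $\operatorname{rank}B\le\rho$.
- *Gaussian matrices:* for standard Gaussian $d\times d$ matrices $G_1,\dots,G_m$, independent or not,

$$\mathbb E\max_k\|G_k\|_{\rm spec}^2\lesssim d+\log m\lesssim d.\tag{4}$$

Write $w(\mathcal S)=\mathbb E\sup_{H\in\mathcal S}\langle G,H\rangle$ for the Gaussian width.

**Lemma B.1** (Gordon, 1985; 1988)**.** *Let $\Phi$ be Gaussian with $N$ rows. Each statement holds with probability at least $1-e^{-t^2/2}$.*

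(a) *For a set $\mathcal S$ of unit vectors, $\inf_{H\in\mathcal S}\|\Phi H\|_2\ge\sqrt{N-1}-w(\mathcal S)-t$.*

(b) *For a symmetric compact convex subset $\mathcal C$ of the unit ball, $\Phi\mathcal C$ contains the centered ball of radius $w(\mathcal C)-\sqrt N-t$.*

Since $a,b\ge1/2$, formula (1) gives $\psi(t\Lambda)\le t^2\psi(\Lambda)$ for $t\ge1$. We use this to absorb constants.

**Lemma B.2** (Arrays)**.** *Let $\Lambda\ge1$.*

(a) *If $z$ has at most $u$ nonzero columns, each with at most $v$ nonzero entries, then $\|z\|_{p,q}\le u^av^b\|z\|_2$.*

(b) *If $\|z\|_2\le1$, then $\|z\|_1^2\le\min\{\|z\|_p^{1/a},\|z\|_q^{1/b}\}$. If also $\|z\|_{p,q}\le\Lambda$, then $\|z\|_1^2\le\psi(\Lambda)$.*

(c) *Any set of at least $m/2$ columns supports a spectrum $z$ with $\|z\|_2=1$, $\|z\|_{p,q}\le\Lambda$ and $\|z\|_1^2\ge\psi(\Lambda)/4$.*

*Proof.* Part (a) and the first claim of (b) are Hölder's inequality. If $p\le q$, then $\|z\|_q\le\Lambda$ and $\|z\|_p\le d^{a-b}\Lambda$. If $p\ge q$, then $\|z\|_p\le\Lambda$ and $\|z\|_q\le m^{b-a}\Lambda$. Together with $\|z\|_1^2\le md$, these give the three terms of (1).

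For (c), decrease a maximizing pair $(u,v)$ to positive integers that fit, losing at most a factor 2 in each. Take $z$ constant on such a block. $\square$

**Lemma B.3** (Descent directions)**.** *If $F(L+H)\le F(L)$, then $\|H\|_*\le\sqrt{3\mathcal E_F(L)}\,\|H\|_{\rm F}$. Moreover, $\mathcal E_{F_{q,q}}(L)\le2R$.*

*Proof.* Put $x=\boldsymbol\sigma(L+H)$ and $\mathcal E=\mathcal E_F(L)$. By the inequalities of Weyl and Mirsky,

$$\sum_k\sum_{j>2r_k}\sigma_j(H_k)\le\|x^\circ\|_1\le\sqrt{\mathcal E-R}\,\|H\|_{\rm F}.$$

The remaining singular values sum to at most $\sqrt{2R}\,\|H\|_{\rm F}$, and $\sqrt{2R}+\sqrt{\mathcal E-R}\le\sqrt{3\mathcal E}$.

For the second claim, let $\|x\|_q\le\|\ell\|_q$, and rescale both so that $\|x-\ell\|_2=1$. Let $h$ be the restriction of $x-\ell$ to the support of $\ell$. Subadditivity of $t\mapsto t^q$ gives $\|x^\circ\|_q\le\|h\|_q\le R^b$. Lemma B.2(b) then gives $\|x^\circ\|_1^2\le R$. $\square$

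## C. Proof of Theorem 3.2

Every tensor has finite dynamic range, so we may assume $\kappa<\infty$.

### C.1. Lower Bounds

**Case $p\le q$.** Let $\ell$ be constant on an $s\times r$ block, with $\|\ell\|_2=1$. Then $\|\ell\|_{p,q}=s^ar^b$. Take for $x$ the spectrum of Lemma B.2(c) on the inactive slices, with $\Lambda=s^ar^b$. Its ratio in Definition 3.1 is at least $\psi(s^ar^b)/8$.

For the second term, put $s'=\lfloor s/2\rfloor$. Give $s'$ strong slices $r$ singular values equal to $\kappa$, and give $s'$ weak slices $r$ singular values equal to 1. Set

$$v=\min\{\lfloor r\kappa^{2(q-p)/(2-q)}\rfloor,\ d-r\}\ge r.$$

Form $x$ by erasing the weak slices and appending $v$ entries equal to $\sqrt{r/v}$ to each strong slice. Each erasure saves $r^\theta$. By concavity, the penalty of each strong slice rises by at most

$$(r\kappa^q)^{\theta-1}\,v\,(r/v)^{q/2}=r^\theta\kappa^{p-q}(v/r)^{1-q/2}\le r^\theta.$$

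So $x$ is admissible, and its ratio is $s'v/2$.

**Case $p>q$.** Put $\rho=\lfloor r/2\rfloor$ and $\Lambda_0=s^a\rho^b\kappa^{1-q/p}$. Give each of $s$ slices $\rho$ singular values equal to $\kappa$ and $\rho$ equal to 1. By convexity, erasing the second group saves at least

$$s(\rho\kappa^q)^{\theta-1}\rho=(\Lambda_0\sqrt{s\rho})^p.\tag{5}$$

Spend this on $\sqrt{s\rho}\,z$, where $z$ is given by Lemma B.2(c) on the inactive slices with $\Lambda=\Lambda_0$. The ratio is at least $\psi(\Lambda_0)/8$.

### C.2. Upper Bounds

Let $\|x\|_{p,q}\le\|\ell\|_{p,q}$, and rescale both so that $\|x-\ell\|_2=1$. With $h$ as in Lemma B.3, put

$$\mu_k=\sum_j\ell_{jk}^q,\qquad g_k=\sum_j|h_{jk}|^q,\qquad e_k=\sum_{j>r_k}x_{jk}^q.$$

Since $R\le sr\le\psi(s^ar^b)$, it suffices to bound $\|x^\circ\|_1^2$.

**Case $p\le q$.** Define $\chi_k(y)=y\max(\mu_k,y)^{\theta-1}$, with $\chi_k(0)=0$. This function is nondecreasing and satisfies $\chi_k(2y)\le2\chi_k(y)$. Concavity gives

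$$(\mu_k+y)^\theta-\mu_k^\theta\ge\tfrac\theta2\chi_k(y),\qquad\mu_k^\theta-(\mu_k-y)_+^\theta\le\chi_k(y).$$

Let $D_k=(\sum_jx_{jk}^q)^\theta-\mu_k^\theta$, and note that $\sum_jx_{jk}^q\ge(\mu_k-g_k)_++e_k$.

- If $e_k\ge2g_k$, then $D_k\ge\frac\theta2\chi_k(e_k/2)\ge\frac\theta4\chi_k(e_k)$.
- Otherwise, $D_k\ge-\chi_k(g_k)$ and $\chi_k(e_k)\le2\chi_k(g_k)$.

In both cases $D_k\ge\frac\theta4\chi_k(e_k)-\frac32\chi_k(g_k)$. As $\sum_kD_k\le0$,

$$\sum_k\chi_k(e_k)\le\frac6\theta\sum_k\chi_k(g_k).\tag{6}$$

Split $x^\circ=x'+x''$, where $x'$ contains the slices with $e_k\ge\mu_k$. On those slices $\chi_k(e_k)=e_k^\theta$, while always $\chi_k(g_k)\le g_k^\theta$. Thus (6) and Lemma B.2 give

$$\|x'\|_{p,q}\lesssim\|h\|_{p,q}\le s^ar^b,\qquad\text{so}\qquad\|x'\|_1^2\lesssim\psi(s^ar^b).$$

The slices of $x''$ are active, so $\|x''\|_1^2\le sd$. On them $\chi_k(e_k)=\mu_k^{\theta-1}e_k$, while $\chi_k(g_k)\le\mu_k^{\theta-1}g_k$ on every active slice. The nonzero $\mu_k$ differ by a factor of at most $\kappa^q$. Hence (6) gives

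$$\|x''\|_q\lesssim\kappa^{1-\theta}\|h\|_q\le\kappa^{1-\theta}(sr)^b.$$

By Lemma B.2(b), $\|x''\|_1^2\lesssim sr\,\kappa^{(1-\theta)/b}$, and $(1-\theta)/b=2(q-p)/(2-q)$.

**Case $p>q$.** Superadditivity and convexity of $y\mapsto y^\theta$ give

$$\sum_ke_k^\theta\le\theta\sum_k\mu_k^{\theta-1}\sum_{j\le r_k}(\ell_{jk}^q-x_{jk}^q)_+.$$

Since $1-(1-t)^q\le t\le t^p$ on $[0,1]$, each inner term is at most $\ell_{jk}^{q-p}|h_{jk}|^p$. Also $\mu_k^{\theta-1}\ell_{jk}^{q-p}\le r^{\theta-1}\kappa^{p-q}$. Therefore

$$\|x^\circ\|_{p,q}^p\le\theta\,r^{\theta-1}\kappa^{p-q}(sr)^{1-p/2}=\theta\big(s^ar^b\kappa^{1-q/p}\big)^p.$$

Lemma B.2(b) completes the proof. $\square$

## D. Proofs for Section 4

### D.1. Two Subsets of the Sublevel Set

**An orbit, used when $\mathcal E\le8R$.** The regularizer is constant on $\mathcal O=\{(U_kL_k)_k:U_k\in O(d)\}$. This is a product of Stiefel manifolds, of dimension

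$$\sum_kr_k\Big(d-\frac{r_k+1}2\Big)\ge\frac{dR}4.\tag{7}$$

**A convex set, used when $\mathcal E>8R$.** Choose an admissible $x$ with ratio at least $\mathcal E/2$. Rescaling $L$ and the argument of $F$, we may assume $\|x-\ell\|_2=1$. Work in singular bases of each $L_k$, and consider the tensors with slices

$$\operatorname{diag}(x_{1k},\dots,x_{dk})\,(I_{r_k}\oplus W_k),\qquad\|W_k\|_{\rm spec}\le1.$$

Their spectra are entrywise at most $x$, so their penalties are at most $F(L)$. They form a set $L+H_0+\mathcal C$. Here $H_0$ is fixed and lies in the upper left blocks, while $\mathcal C$ is symmetric, convex and lies in the lower right blocks. For every $Z\in\mathcal C$,

$$\|H_0+Z\|_{\rm F}^2=\|H_0\|_{\rm F}^2+\|Z\|_{\rm F}^2\le1.$$

To bound $w(\mathcal C)$ from below, take $W_k$ to be the orthogonal polar factor of the corresponding $d'\times d'$ Gaussian block $G'$, where $d'=d-r_k$. By invariance, $\mathbb E(G'G'^\top)^{1/2}=\alpha I$. Hölder's inequality gives

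$$\alpha d'=\mathbb E\|G'\|_*\ge\frac{(\mathbb E\|G'\|_{\rm F}^2)^{3/2}}{(\mathbb E\|G'\|_{S_4}^4)^{1/2}}=\frac{d'^3}{\sqrt{2d'^3+d'^2}},$$

so $\alpha\ge\sqrt{d'/3}$. Slice $k$ thus contributes at least $\sqrt{d'/3}\sum_{j>r_k}x_{jk}$ to the width. The slices with $r_k>d/2$ have at most $R$ spurious positions in total, so they account for at most $\sqrt R$ of $\|x^\circ\|_1$. Hence

$$w:=w(\mathcal C)\ge\sqrt{d/6}\,\big(\sqrt{\mathcal E/2}-\sqrt R\big)\ge\sqrt{d\mathcal E}/7.\tag{8}$$

### D.2. Proof of Theorem 4.1

**Part I.** Suppose $\mathcal E\le8R$ and $N<dR/4$. By (7), $\Phi$ almost surely maps the tangent space of $\mathcal O$ at $L$ onto $\mathbb R^N$, with a nontrivial kernel. The implicit function theorem gives other points of $\mathcal O$ with the same measurements.

Suppose $\mathcal E>8R$ and $N\le w^2/16$. Apply Lemma B.1(b) and Gaussian concentration with $t=w/4$. With probability at least $1-2e^{-w^2/32}$, the set $\Phi\mathcal C$ contains the ball of radius $w/2$, and $\|\Phi H_0\|_2\le w/2$. So $\Phi(H_0+Z)=0$ for some $Z\in\mathcal C$.

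If $H_0\ne0$, then $L+H_0+Z$ differs from $L$, and recovery fails. If $H_0=0$, note that $\dim\mathcal C\ge w^2>N$, so $\mathcal C$ contains a nonzero kernel vector and recovery again fails. Now use (8).

**Part II.** By (4), the set $\{H:\|H\|_{\rm F}=1,\ \|H\|_*\le\sqrt{3E}\}$ has width $O(\sqrt{dE})$. By Lemma B.1(a), it misses $\ker\Phi$ with the stated probability. By Lemma B.3, it contains every normalized descent direction of every pair under consideration.

**Part III.** Put $\hat H=\hat L-L$ and $\Delta=2\varepsilon\langle G,\hat H\rangle-\|\hat H\|_{\rm F}^2$. Then $\Delta$ is the maximum of $2\varepsilon\langle G,H\rangle-\|H\|_{\rm F}^2$ over $H$ with $F(L+H)\le F(L)$. In particular $\Delta\ge0$. Lemma B.3 gives

$$\Delta+\|\hat H\|_{\rm F}^2\le2\varepsilon\sqrt{3\mathcal E}\,\max_k\|G_k\|_{\rm spec}\,\|\hat H\|_{\rm F}.$$

With (4), this proves the upper bound. It also gives $\mathbb E\Delta\lesssim\varepsilon\sqrt{d\mathcal E}\,(\mathbb E\|\hat H\|_{\rm F}^2)^{1/2}$. For the lower bound it therefore suffices to find $\varepsilon$ with $\mathbb E\Delta\gtrsim\varepsilon^2d\mathcal E$.

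If $\mathcal E>8R$, take $H=H_0+Z$, where $Z\in\mathcal C$ maximizes $\langle G,Z\rangle$. At $\varepsilon=1/w$ we get $\mathbb E\Delta\ge2\varepsilon w-1=\varepsilon^2w^2$, and (8) applies.

If $\mathcal E\le8R$, let $P$ project onto the tangent space of $\mathcal O$ at $L$. For each $G$, the orbit contains a point $L+\varepsilon PG+o(\varepsilon)$. So $\liminf_{\varepsilon\to0}\Delta/\varepsilon^2\ge\|PG\|_{\rm F}^2$. Fatou's lemma and (7) finish the proof. $\square$

### D.3. Proof of Theorem 4.4

Note that $A\ge1$, and put $B=\lceil2A\rceil\le3A$. Suppose $x$ arises from $\ell$ by erasing entries of size at most $t$ and creating $K\ge BR$ spurious entries equal to $t>0$. Its ratio is at least $K^2/(K+R)\ge AR$. The hypothesis therefore forces $f(x)>f(\ell)$.

Let $z^{(j)}$ keep the first $j$ entries of $z$. Each inequality below is immediate when the value used for $t$ is zero.

*Lower bound.* Put $D=2B+1\le7A$, and let $Dj\le d$. Let $\ell$ consist of $z^{(j)}$ and $j$ rank-one slices of value $t=z_{Dj}$. Erase the latter, and append $2Bj$ entries equal to $t$ to the first slice. By monotonicity,

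$$\phi(z^{(Dj)})\ge\phi(z^{(j)})+jz_{Dj}^p.$$

Summing over $j=1,D,D^2,\dots$ gives $\phi(z)\ge D^{-2}\sum_jz_j^p$.

*Upper bound.* For $j<d$, let $\ell$ be the single slice $z^{(2j)}$. Cut it to $z^{(j)}$ and create $2Bj<m$ rank-one slices of value $t=z_j$. This gives

$$\phi(z^{(2j)})\le\phi(z^{(j)})+2Bjz_j^p.$$

Summing over $j=1,2,4,\dots$ gives $\phi(z)\le(1+4B)\sum_jz_j^p$. $\square$

## E. Proof of Theorem 5.1

### E.1. Lower Bounds

A successful map is injective on the orbit of a tensor with $s$ slices of rank $r$ and equal nonzero singular values. By (7) and invariance of domain, $N_{\rm opt}\ge srd/4$ for all $p,q,\kappa$.

Now let $p>q$. We may assume $\kappa<\infty$. Take $\rho$ and $\Lambda_0$ as in (5), and put $\Lambda_1=\Lambda_0/(2\cdot4^{1/p})$ and $d'=d-\rho$. If $\Lambda_1<1$, then $\mathcal E^*\lesssim1$ and we are done.

Otherwise, $\psi(\Lambda_1)$ has a maximizing pair in which $v>1$ only if $u=m$. Capping and rounding it gives positive integers with

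$$u\le m-s,\qquad v\le\rho,\qquad u^av^b\le\Lambda_1,\qquad uv\gtrsim\min\{\mathcal E^*,mr\}.$$

We show that every $\Phi$ with $N\le uvd'/4$ fails.

**Step 1: Finding Poorly Measured Coordinates.** For a set $S$ of transformed coordinates, let $P_S$ be the orthogonal projection in $\mathbb R^S$ onto the row space of $\Phi|_S$. Its trace is at most $N$. Its diagonal entries, the *leverage scores*, cannot increase when $S$ grows, because

$$1-(P_S)_{ii}=\max\{H_i^2:H\in\ker\Phi\cap\mathbb R^S,\ \|H\|_{\rm F}\le1\}.$$

A *line* is one of the rows $\rho+1,\dots,2\rho$ of a slice, restricted to the last $d'$ columns. Choose $s$ source slices and $u$ other target slices uniformly at random. Independently in each slice, mark $v$ lines uniformly at random. Let $S_0$ consist of all lines of the sources, and let $S_1$ consist of the marked lines of the targets.

Fix one source. Its marked block and the $u$ target blocks are exchangeable. Within their union, its expected total leverage is therefore at most $N/(u+1)$. The same bound holds within $S_0\cup S_1$, by monotonicity. The marks in the source are independent of $S_0\cup S_1$, so the expected total leverage of $S_0$ is at most

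$$s\cdot\frac\rho v\cdot\frac Nu\le\frac{|S_0|}4.$$

Fix a choice that meets this bound. Let $P=P_{S_0\cup S_1}$, and let $Q$ be its principal block on $S_0$. The eigenvectors of $Q$ with eigenvalue at most $1/2$ span a space $\mathcal W$ of dimension at least $s\rho d'/2$. For $A\in\mathcal W$, put

$$H=(I-P)(I-Q)^{-1}A,$$

with the inverse taken on $\mathcal W$. Then $\Phi H=0$, the restriction of $H$ to $S_0$ is $A$, and $\|H\|_{\rm F}\le2\|A\|_{\rm F}$.

**Step 2: Choosing a Flat Element.** View $A$ as $s$ matrices $A_k$ of size $\rho\times d'$. Take an extreme point $A$ of $\mathcal W\cap\{\max_k\|A_k\|_{\rm spec}\le1\}$. Let $n_k$ count the singular values of $A_k$ equal to 1.

The perturbations that annihilate the corresponding left and right singular vectors form a subspace of codimension at most $2d'\sum_kn_k$. Small perturbations of this kind preserve the norm constraint. By extremality, this subspace meets $\mathcal W$ only in zero. Hence $\sum_kn_k\ge s\rho/4$.

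**Step 3: Performing the Exchange.** Write thin SVDs $A_k=U_k\Sigma_kV_k^\top$ with $\rho$ terms. In each source slice, let $L$ have $\kappa I_\rho$ in the upper left corner and $U_kV_k^\top$ on the lines. Let $L$ vanish elsewhere. Then $L\in\mathbf T_\kappa(s,r)$.

Passing from $L$ to $L-H$ replaces the singular values of $U_kV_k^\top$ by $1-\sigma_j(A_k)\in[0,1]$, and $n_k$ of these vanish. As in (5), the sources save at least $(\Lambda_0\sqrt{s\rho})^p/4$. By Lemma B.2(a), the targets cost at most

$$(2u^av^b\sqrt{s\rho})^p\le(\Lambda_0\sqrt{s\rho})^p/4.$$

Since $H\ne0$, recovery fails.

### E.2. Upper Bounds

**Step 1: The Inner Map.** The unit matrices with $\|T\|_*\le3\sqrt r$ have width at most $6\sqrt{rd}$. By Lemma B.1(a), with probability at least $1-e^{-cd}$,

$$\|T\|_{\rm F}\le\max\Big\{2\|\Psi T\|_2,\ \frac{\|T\|_*}{3\sqrt r}\Big\}\quad\text{for every matrix }T.\tag{9}$$

Let $\operatorname{rank}A\le r$ and $\|A+T\|_{S_q}\le\|A\|_{S_q}$. Lemma B.3 with one slice gives $\|T\|_*\le\sqrt{6r}\,\|T\|_{\rm F}$, which also holds trivially if $A=0$. Since $\sqrt6<3$, we obtain

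$$\|T\|_{\rm F}\le2\|\Psi T\|_2.\tag{10}$$

Thus $\Psi T=0$ and $T\ne0$ imply $\|A+T\|_{S_q}>\|A\|_{S_q}$. It follows that the map $X\mapsto(\Psi X_k)_k$, which has $mn_0$ rows, recovers every $(s,r)$-dual sparse tensor for all $p,q$. Together with Theorem 4.1-II, this proves the upper bound in Part II.

**Step 2: Descent Directions after Compression.** Let $p\le q$. For every $A$ of rank at most $r$ and every $T$,

$$\|A\|_{S_q}^p-\|A+T\|_{S_q}^p\le(2r^b\|\Psi T\|_2)^p.\tag{11}$$

To see this, we may assume the left side is positive. Mirsky's inequality and subadditivity give $\|A\|_{S_q}^q-\|A+T\|_{S_q}^q\le(r^b\|T\|_{\rm F})^q$. Now use (10) and the subadditivity of $t\mapsto t^\theta$.

Let $L$ be $(s,r)$-dual sparse with active set $S$. Suppose $H\ne0$ and $F_{p,q}(L+H)\le F_{p,q}(L)$. By Step 1, $y=(\Psi H_k)_k$ is nonzero, so we rescale $L$ and $H$ to make $\|y\|_2=1$. Summing (11) over $S$ gives

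$$\sum_{k\notin S}\|H_k\|_{S_q}^p\le(2s^ar^b)^p.$$

Put $\tau=2/\sqrt{sr}$ and $\omega_k=\|H_k\|_{S_q}^q/\tau^q$. The last bound reads $\sum_{k\notin S}(\omega_k/r)^\theta\le s$. Let $S'$ consist of $S$ and all $k$ with $\omega_k>r$. Since $\theta\le1$,

$$|S'|\le2s,\qquad\sum_{k\notin S'}\omega_k\le sr.$$

At most $\omega_k$ singular values of $H_k$ exceed $\tau$, and the others sum to at most $\tau\omega_k$. For $k\notin S'$, (9) therefore gives

$$\|H_k\|_*\le\tau\omega_k+\sqrt{\omega_k}\,\|H_k\|_{\rm F}\le\tau\omega_k+2\sqrt{\omega_k}\,\|y_k\|_2+\tfrac13\|H_k\|_*.$$

Summing and applying the Cauchy–Schwarz inequality, we get $\sum_{k\notin S'}\|H_k\|_*\le6\sqrt{sr}$.

**Step 3: The Outer Map.** Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^{n_0}$. Every $y$ from Step 2, whatever $p,q,L,H$ produced it, satisfies

$$\sum_k\langle\xi_k,y_k\rangle\le\sqrt{2s}\,\max_k\|\xi_k\|_2+6\sqrt{sr}\,\max_k\|\Psi^*\xi_k\|_{\rm spec}.$$

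Here $\mathbb E\max_k\|\xi_k\|_2\lesssim\sqrt{n_0}$. Let $J(\Psi)=\mathbb E_\xi\max_k\|\Psi^*\xi_k\|_{\rm spec}$. Conditioning on $\xi$ and using (4) gives $\mathbb EJ\lesssim\sqrt d$. Also, $J$ is an $O(1)$-Lipschitz function of the standard Gaussian map $\sqrt{n_0}\,\Psi$. So $J\lesssim\sqrt d$ with probability at least $1-e^{-d}$.

On this event, the set of all such $y$ has width $O(\sqrt{srd})$. By Lemma B.1(a), it misses $\ker\Gamma$ with probability at least $1-e^{-cN}$ when $N\ge Csrd$. This proves Part I. $\square$

## F. Proofs for Section 6

**Proof of Proposition 6.1.** The first $s-1$ cosine basis vectors span the polynomials of degree at most $s-2$, evaluated at $m$ distinct nodes. Interpolating in each tube gives a tensor $Z$, supported on the first $s-1$ slices, with $\Phi Z=\Phi B$. In each of these slices,

$$\|tA_k+Z_k\|_{S_q}^q=t^q\|A_k\|_{S_q}^q+O(1).$$

Since $\theta<1$, we get $F_{p,q}(tA+Z)-F_{p,q}(tA)\to0$. But $F_{p,q}(tA+B)-F_{p,q}(tA)=F_{p,q}(B)>0$. This proves I.

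For II, recall that the first cosine vector is constant. So there is a tensor $H$, supported on one unobserved entry per tube, with $H_1=-u_2v_2^\top$. Adding $H$ saves $(t^q+1)^\theta-t^p\ge t^{p-q}$ in the first slice. It changes the other slices by amounts independent of $t$. $\square$

**Proof of Proposition 6.2.** The problem separates over slices. Fix the noise.

Let $p<q$, and give $s$ slices the value $t\,u_1v_1^\top$. In such a slice, compare $\hat X_k$ with $Y_k$. Using $\alpha^\theta-\beta^\theta\le\alpha^{\theta-1}(\alpha-\beta)_+$, we get

$$\tfrac12\|\hat X_k-Y_k\|_{\rm F}^2\le\lambda\|Y_k\|_{S_q}^{p-q}\big(d^b\|\hat X_k-Y_k\|_{\rm F}\big)^q.$$

Hence $\hat X_k-Y_k\to0$ as $t\to\infty$, and Fatou's lemma gives the bound $\varepsilon^2sd^2$.

Let $p>q$, and let $L_1$ have singular values $t$ and $\eta$. Write $x_j$ and $y_j$ for the singular values of $\hat X_1$ and $Y_1$. Comparison with $Y_1$ gives $(x_1-y_1)^2=O(t^p)$, so $x_1\to\infty$. Next compare with the rank-one matrix that has singular value $x_1$ and the leading singular vectors of $Y_1$. Mirsky's inequality gives

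$$\lambda\,x_1^{p-q}x_2^q\le\tfrac12\sum_{j\ge2}y_j^2=O(1).$$

Thus $x_2\to0$. The worst-case risk is then at least $\eta^2$, and $\eta$ is arbitrary. $\square$
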